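# A CRITICAL SMOOTHNESS AND A CONVERSE THEOREM FOR POINTWISE REGRESSION WITH A DEGENERATE DESIGN

Claude

*Autonomous unpublished manuscript*

*We estimate a regression function at the origin, with Gaussian noise and a random design having a density on the unit ball of $\mathbb R^D$. The function is bounded and has Hölder smoothness $s$ at the origin. Balancing the bias against the design mass of a small ball gives a lower bound $r_n$ for the order of the minimax risk $\mathcal R_n$. We find exactly when this bound can be improved at all sample sizes. Let $s_*=3$ if $D=1$, $s_*=D/(D-1)$ if $D\ge2$, and $s_*=6$ if only radial designs are allowed. For $s>s_*$ we construct designs with $\mathcal R_n\ge n^ar_n$ for some $a>0$ and all large $n$. For $s\le s_*$, every design satisfies $\liminf\mathcal R_n/r_n<\infty$.*

*We also prove a converse to the rate theorem of Gaïffas (2005). On the line, for $\beta>-1$ and any $s$, the rate is $n^{-s/(1+2s+\beta)}$ times a slowly varying term if and only if the mass of $[-h,h]$ is, up to constants, regularly varying with index $1+\beta$. This converse fails for $\beta=-1$ when $s>2$, and in dimension $D\ge2$ when $s>1$.*

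Key words: Christoffel function, degenerate design, minimax lower bound, nonparametric regression, regular variation.

Mathematics Subject Classification: 62G05, 62G08, 62C20.

## 1. Introduction

**1.1. The model.** Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^D$. The data are $n$ independent pairs $(X_i,Y_i)$ with
$$Y_i=f(X_i)+\xi_i,$$
where $X_i$ has law $\mu$ and $\xi_i\sim N(0,\sigma^2)$ is independent of $X_i$. The target is $f(0)$. A *design* is a probability $\mu$ on $\mathbb B$ which has a Lebesgue density and satisfies
$$F(h):=\mu\{|x|\le h\}>0\qquad\text{for all }h>0.$$
For a smoothness $s>0$ and $n\ge\sigma^2$, define $h_n$ and $r_n$ by the bias–variance equation
$$r_n=h_n^s=\frac{\sigma}{\sqrt{nF(h_n)}}.\tag{1.1}$$

**1.2. Motivations.** For a density bounded above and below, (1.1) gives the rate of Stone (1980). Hall *et al.* (1997) treated a density with a zero of power type when $s=2$. Gaïffas (2005) proved that, for symmetric designs on the line, $r_n$ is always a minimax lower bound. He also showed that it is attained in three cases:

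- densities which vary regularly with index $\beta>-1$, for all $s$;
- densities which vary regularly with index $-1$, for $s\le1$;
- $\Gamma$-varying densities, for $s\le1$.

Versions of (1.1) also govern adaptive estimation (Gaïffas, 2007) and Lipschitz regression under general designs (Guerre, 2000; Schmidt-Hieber and Zamolodtchikov, 2024).

For $s>1$ the position of the mass inside a ball matters too. The closest work on this point is that of Bertin and Klutchnikoff (2026), on density estimation over singular domains. They obtain polynomial rates from a power law for the local volume together with a lower bound on a Christoffel function. They also exhibit a ladder-shaped domain on which, for $1<s\le2$, the risk exceeds a reference power of $n$ by a diverging factor.

These works give sufficient conditions and particular examples. We ask two questions about all designs.

1. Can the lower bound $r_n$, computed from the design itself, be improved by a factor tending to infinity? We show that this is possible precisely above a critical smoothness, and we settle the critical case.
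2. Is regular variation needed for the rates of Gaïffas (2005)? On the line and for $\beta>-1$ it is, at the level of $F$ and up to constants. Two examples show that neither restriction can be dropped.

To our knowledge, neither question has been answered before.

**1.3. Organization of the paper.** Section 2 states the three theorems. Section 3 reduces the risk to an extremal problem for polynomials, and Section 4 gives upper bounds for this problem. Section 5 contains comments. All proofs are in Section 6, and the Appendix records what we use about regular variation.

## 2. Main Results

**2.1. The function class.** Let $k$ be the largest integer strictly below $s$, and let $\mathcal P_k$ be the space of real polynomials on $\mathbb R^D$ of degree at most $k$.

**Definition 1.** $\Sigma$ is the set of Borel functions $f:\mathbb B\to[-1,1]$ such that
$$\inf_{P\in\mathcal P_k}\ \sup_{|x|\le h}|f(x)-P(x)|\le h^s\qquad\text{for all }0<h\le1.$$

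This is the class of Gaïffas (2005), with modulus $h^s$, a fixed window and a fixed uniform bound. For a fixed $p>0$, the minimax risk is
$$\mathcal R_n=\Big(\inf_{T_n}\sup_{f\in\Sigma}\mathbb E_{f,\mu}^n|T_n-f(0)|^p\Big)^{1/p}.$$
We write $\lesssim$, $\gtrsim$ and $\asymp$ for asymptotic comparisons up to positive constants. A design is *radial* if its density depends only on $|x|$. On the line this is the symmetry required by Assumption M of Gaïffas (2005).

**2.2. The critical smoothness.** Let $\mathcal M$ be one of the following families of designs.

| $\mathcal M$ | $s_*$ |
|---|---|
| all designs, $D=1$ | $3$ |
| all designs, $D\ge2$ | $D/(D-1)$ |
| radial designs, $D\ge1$ | $6$ |

Every design satisfies $\mathcal R_n\gtrsim r_n$ (see Section 3).

**Theorem 1.**

(i) *Let $s>s_*$ and let $b\ge0$ be an integer. There are $a>0$ and a design in $\mathcal M$, whose density is of class $C^b$ on $\mathbb B$ and positive except at $0$, such that*
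$$\mathcal R_n\ge n^a\,r_n\qquad\text{for all large }n.$$
*The same holds when $\Sigma$ is replaced by a Hölder ball of order $s$ on $\mathbb B$ with any fixed radius.*

(ii) *Let $s\le s_*$. There is a constant $C=C(s,D,p,\sigma)$ such that every design in $\mathcal M$ satisfies*
$$\liminf_{n\to\infty}\mathcal R_n/r_n\le C.$$

**Example.** Take $s=2$, the usual setting of local linear regression. In the plane, (1.1) gives the right order for infinitely many $n$, whatever the design. In $\mathbb R^3$ it can be too small by a power of $n$ for all large $n$.

**2.3. A converse theorem.**

**Theorem 2.** *Let $s>0$, and suppose that $D=1$ or that $\mu$ is radial. Then $\mathcal R_n\asymp r_n$ in each of the following cases:*

(i) *$\limsup_{h\to0}F(2h)/F(h)<\infty$, or $\liminf_{h\to0}F(2h)/F(h)>1$;*

(ii) *$\mathcal R_n\asymp n^{-a}\ell(1/n)$ for some $0\le a<1/2$ and some slowly varying $\ell$.*

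Part (i) is an elementary interpolation argument. The main point is (ii), which assumes regularity of the risk and none of $F$.

**Corollary.** *Let $s>0$ and $\beta>-1$, and suppose that $D=1$ or that $\mu$ is radial. The following are equivalent:*

1. *$\mathcal R_n\asymp n^{-s/(1+2s+\beta)}\ell(1/n)$ for some slowly varying $\ell$;*
2. *$F(h)\asymp h^{1+\beta}\ell_1(h)$ as $h\to0$, for some slowly varying $\ell_1$.*

*The equivalence also holds with $\ell=\ell_1=1$.*

**2.4. Limits of the converse.**

**Theorem 3.**

(i) *Let $D=1$ and $s>2$. There is a symmetric design such that $\mathcal R_n\asymp n^{-1/2}\ell(1/n)$ with $\ell$ slowly varying, while $\limsup\mathcal R_n/r_n=\infty$ and $F$ is not of the order of any regularly varying function.*

(ii) *Let $D\ge2$, $s>1$ and $d>0$. Every design with $\mathcal R_n\asymp n^{-s/(2s+d)}$ satisfies*
$$h^d\lesssim F(h)\lesssim h^{d/s}.$$
*There is a design with this rate for which $\liminf_{h\to0}\log F(h)/\log h=d/s$.*

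**Example.** Take $D=d=s=2$. A planar design can have exactly the rate $n^{-1/3}$ of the uniform design, although it gives mass $h^{1+o(1)}$ to a sequence of discs of radius $h\to0$. Along a subsequence, (1.1) then predicts $n^{-2/5+o(1)}$.

## 3. Reduction to Polynomials

Write $\|\cdot\|_\lambda$ for the norm of $L^2(\lambda)$ and $\|\cdot\|_\infty$ for the supremum norm on $\mathbb B$. For $P\in\mathcal P_k$, put
$$P^\flat(x)=\operatorname{sign}(P(x))\,\big(|P(x)|-|x|^s\big)_+,\qquad I(P)=\|P^\flat\|_\mu.$$
Call $P$ *$\varepsilon$-admissible* if $\|P\|_\infty\le1$ and $I(P)\le\varepsilon$. Define
$$W(\varepsilon)=\max\{P(0):P\text{ is }\varepsilon\text{-admissible}\},\qquad\varepsilon_n=\sigma/\sqrt n.$$

**Proposition 1.** *For every design, $\mathcal R_n\asymp W(\varepsilon_n)$, with constants depending only on $s,D,p,\sigma$.*

This is the modulus of continuity principle of Donoho and Liu (1991). Thresholded polynomials such as $P^\flat$ appear in Legostaeva and Shiryaev (1971) and in Sacks and Ylvisaker (1978). We include a short proof which covers random designs and all $p$.

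For $0<\varepsilon\le1$, let $r(\varepsilon)=h^s$, where $h$ solves $h^s\sqrt{F(h)}=\varepsilon$. Thus $r_n=r(\varepsilon_n)$. The constant polynomial $h^s$ is $\varepsilon$-admissible, so
$$W(\varepsilon)\ge r(\varepsilon).\tag{3.1}$$
This is the lower bound of Gaïffas (2005, Proposition 6).

Since $I$ is convex, $W$ is concave, hence continuous on $(0,\infty)$. Both $W$ and $r$ are nondecreasing, and both $W(\varepsilon)/\varepsilon$ and $r(\varepsilon)/\varepsilon$ are nonincreasing. As $\varepsilon_{n+1}/\varepsilon_n\to1$, we may pass freely between comparisons as $\varepsilon\to0$ and comparisons along $(\varepsilon_n)$.

If $\mu$ is radial, averaging over the orthogonal group preserves $P(0)$ and admissibility. We therefore use the following convention.

- Without symmetry, $V=\mathcal P_k$ and $m=1$. If also $D=1$, we put $u=x$.
- For radial designs, $u=|x|^2$, $V$ is the space of those $P\in\mathcal P_k$ which are polynomials in $u$, and $m=2$.

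In both cases the maximum defining $W$ is attained in $V$. If $s\le m$, then $V$ consists of constants, and
$$W(\varepsilon)\le h^s+\varepsilon/\sqrt{F(h)}=2r(\varepsilon).\tag{3.2}$$

## 4. Upper Bounds for $W$

Assume $s>m$ in this section. The space $V_0=\{P\in V:P(0)=0\}$ has a basis consisting of monomials, or of powers of $|x|^2$ in the radial case. Let $N\ge1$ be its dimension and $d_1,\dots,d_N$ the degrees of the basis elements.

**4.1. Along a subsequence.**

**Proposition 2.** *If*
$$(N-1)s\le d_1+\dots+d_N,\tag{4.1}$$
*then $\liminf_{\varepsilon\to0}W(\varepsilon)/r(\varepsilon)\le C(s,D)$.*

**4.2. When there is only one variable.** In the next two statements, $D=1$ or $\mu$ is radial.

**Proposition 3.** *Under either condition of Theorem 2(i), $W(\varepsilon)\lesssim r(\varepsilon)$ as $\varepsilon\to0$.*

**Proposition 4.** *There is $c=c(s,D)>0$ with the following property. If $\limsup_{\varepsilon\to0}W(\varepsilon)/r(\varepsilon)=\infty$, then for every $\lambda\ge1$,*
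$$\limsup_{\varepsilon\to0}\frac{W(\lambda\varepsilon)}{\lambda W(\varepsilon)}\ge c.$$

So, with one variable, (1.1) can fail only if the risk decreases at the parametric speed $n^{-1/2}$ over arbitrarily long ranges of $\log n$.

## 5. Discussion

**5.1. About the critical value.** The idea behind (4.1) is as follows. When $W\gg r$, some polynomial of $V_0$ is close to $1$ on most of the local mass. The information on this polynomial then grows as fast as the information on a constant, namely like $h^{-2s}$ at scale $h$. But the determinant of the information on $V_0$ is at most of order $\prod_ih^{-2(s-d_i)}$. A failure at all scales should therefore require $\sum_i(s-d_i)\ge s$.

To exclude equality, the proof finds at each step a second polynomial which gives a further gain. Measuring accumulated information by a Gram determinant is a familiar device in stochastic regression; see Lai and Wei (1982).

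**5.2. About the index $-1$ and $\Gamma$-variation.** Consider a symmetric density on the line. If it varies regularly with index $-1$, then $F$ is slowly varying. If it is $\Gamma$-varying, it is nondecreasing in $|x|$ near $0$, so $F(2h)\ge2F(h)$ for small $h$. Theorem 2(i) covers both cases on $\Sigma$, for every $s$. At the index $-1$ the direct theorem is thus true, and only the converse fails.

**5.3. More technical remarks.**

- The classes of Gaïffas (2005) have a shrinking window and a growing uniform bound. This enlarges the class, so the lower bound of Theorem 1(i) persists. Our upper bounds are for the fixed class $\Sigma$.
- The estimator in Proposition 1 uses $\mu$. We do not study adaptation.
- Theorem 2(ii), the Corollary and Theorem 3 concern the pointwise class $\Sigma$. We do not claim them for global Hölder balls.
- The exponent $a$ in Theorem 1(i) is not optimized.

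## 6. Proofs

The letters $c$ and $C$ denote positive constants which may change from line to line.

### 6.1. Proof of the main results

*Proof of Theorem 1.* Part (i) is proved in Section 6.4. For (ii), use (3.2) when $s\le m$. When $m<s\le s_*$, by Propositions 1 and 2 it is enough to check (4.1).

Without symmetry and for $D\ge2$, we have $k=1$, $N=D$ and $\sum d_i=D$. Then (4.1) reads $s\le D/(D-1)$.

In the other cases $s_*=3m$. Either $s\le2m$ and $N=1$, or $2m<s\le3m$, $N=2$ and $\sum d_i=3m$. In both situations (4.1) holds. ∎

*Proof of Theorem 2.* By (3.1), (3.2) and Proposition 1, we need only prove $W\lesssim r$ for $s>m$. Part (i) is Proposition 3. In (ii), $W$ is of the order of a regularly varying function of index $2a$. Hence
$$\limsup_{\varepsilon\to0}\frac{W(\lambda\varepsilon)}{\lambda W(\varepsilon)}\le C\lambda^{2a-1},$$
with $C$ independent of $\lambda$. The right side tends to $0$ as $\lambda\to\infty$, so Proposition 4 gives $W\lesssim r$. ∎

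*Proof of the Corollary.* By Theorem 2, each of the two properties implies $\mathcal R_n\asymp h_n^s$. Now $h_n$ is the value at $\sigma^2/n$ of the inverse of the increasing function $h^{2s}F(h)$. The inversion rule in the Appendix gives both implications. ∎

Theorem 3 is proved in Section 6.5.

*Proof of Proposition 1.* Suppose that $f\in\Sigma$ and $\|f\|_\mu\le\varepsilon_n$. The Kullback–Leibler divergence between the laws of the sample under $f$ and under $0$ is $n\|f\|_\mu^2/(2\sigma^2)\le1/2$. The two-point bound (Tsybakov, 2009, Theorem 2.2) gives
$$\mathcal R_n\ge c_p|f(0)|.\tag{6.1}$$
This applies to any class containing $0$ and $f$. If $P$ is $\varepsilon_n$-admissible, then $P^\flat\in\Sigma$, and the lower bound follows.

For the upper bound, write $\varepsilon=\varepsilon_n$ and $W=W(\varepsilon)$. For a Borel function $f$, let $[f]$ be the infimum of those $t$ for which some $P\in\mathcal P_k$ satisfies $\|P\|_\infty\le t$ and $|f-P|\le t|x|^s$ on $\mathbb B$. This is a seminorm on the space $\mathcal F$ where it is finite. By Lemma 1, $[f]\le C$ on $\Sigma$.

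If $t>\max([f],\|f\|_\mu/\varepsilon)$ and $P$ is as above, then $\pm P/t$ is $\varepsilon$-admissible. Thus
$$|f(0)|\le W\big([f]+\|f\|_\mu/\varepsilon\big).$$
By the Hahn–Banach theorem, the functional $(f,f)\mapsto f(0)$ extends to $\mathcal F\times L^2(\mu)$ with the same bound. This yields $w\in L^2(\mu)$ such that
$$\|w\|_\mu\le W/\varepsilon,\qquad\Big|f(0)-\int wf\,d\mu\Big|\le W[f]\quad\text{for all }f\in\mathcal F.$$

Fix an integer $B>p/2$ and take $2B-1$ disjoint blocks of $\lfloor n/(2B-1)\rfloor$ observations. On each block, the average of $w(X_i)Y_i$ estimates $f(0)$ with mean squared error at most $CW^2$, uniformly over $\Sigma$. Following Nemirovski and Yudin (1983), take the median of these averages. Its error exceeds $tW$ only if the error does so in at least $B$ blocks, which has probability at most $Ct^{-2B}$. Integrating in $t$ gives $\mathcal R_n\le CW$. ∎

### 6.2. Proof of the upper bounds for $W$

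*Proof of Proposition 2.* For a finite measure $\lambda$, let $\operatorname{vol}_\lambda(g_1,\dots,g_l)$ be the square root of the Gram determinant of $g_1,\dots,g_l$ in $L^2(\lambda)$. Let $\Delta(\lambda)$ be this quantity for the basis of $V_0$. Since $\operatorname{vol}_\lambda(g,e)=\|e\|_\lambda\operatorname{dist}(g,\mathbb Re)$, we have
$$|\operatorname{vol}_\lambda(g,e)-\operatorname{vol}_\lambda(1,e)|\le\|1-g\|_\lambda\|e\|_\lambda.\tag{6.2}$$

Put $\kappa=2^{-N}/240$. Let $\eta\le1/2$ be a power of $2$, to be chosen in Step 2 in terms of $s$ and $D$ only.

*Step 1: a sequence of measures.* Let $\rho_0=1$, and let $\rho_j$ be the radius given by Lemma 2 for $h=\eta\rho_{j-1}$. Let $\mu_j$ be $\mu$ conditioned on $\{|x|\le\rho_j\}$. Set $\pi_0=\mu_0+\mu_1$ and, for $j\ge1$,
$$\theta_j=\tfrac12(\rho_j/\rho_{j-1})^{2s},\qquad\lambda_j=\theta_j\pi_{j-1},\qquad\tau_j=\lambda_j+\mu_j,\qquad\pi_j=\tau_j+\mu_{j+1}.$$
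Note that $\theta_j\le1/8$. By induction, $\tau_j$ has mass at most $2$, $\pi_j$ has mass between $2$ and $3$, and
$$\pi_j\le\frac{3\mu}{F(\rho_{j+1})},\qquad\int|x|^{2s}d\pi_j\le4\rho_j^{2s}.\tag{6.3}$$
Hölder's inequality gives $\int|x|^{2l}d\pi_j\le4\rho_j^{2l}$ for $0\le l\le s$. By Hadamard's inequality and (4.1),
$$0<\Delta(\pi_j)\le2^N\rho_j^{d_1+\dots+d_N}\le2^N\rho_j^{(N-1)s}.\tag{6.4}$$
The determinant is positive because $\pi_j$ has a density.

Let $\delta_j=\min_{g\in V_0}\|1-g\|_{\pi_j}$. Its square is the Christoffel function of $\pi_j$ at $0$, relative to $V$. Take $\varepsilon=(\eta\rho_j)^s\sqrt{F(\eta\rho_j)}$, so that $r(\varepsilon)=(\eta\rho_j)^s$. Lemma 2(a) gives $F(\rho_{j+1})\ge F(\eta\rho_j)/4$. By (6.3), every $\varepsilon$-admissible $P\in V$ then satisfies
$$|P(0)|\,\delta_j\le\|P\|_{\pi_j}\le2\rho_j^s+\varepsilon\sqrt{3/F(\rho_{j+1})}\le6\rho_j^s.$$
Hence $W(\varepsilon)/r(\varepsilon)\le6\eta^{-s}/\delta_j$, and it suffices to show that $\delta_j>\kappa$ infinitely often. We shall prove that
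$$\delta_{j-1}\le\kappa\ \text{ and }\ \delta_j\le\kappa\quad\Longrightarrow\quad\frac{\Delta(\pi_j)}{\rho_j^{(N-1)s}}\ge2\,\frac{\Delta(\pi_{j-1})}{\rho_{j-1}^{(N-1)s}}.\tag{6.5}$$
By (6.4), the conclusion of (6.5) cannot hold for all large $j$, so this will finish the proof.

*Step 2: a polynomial attached to the scale $\rho_j$.* Let $M$ be as in Lemma 2. There is $e\in V_0$ with
$$\|e\|_{\mu_j}=1,\qquad e(x)^2\le D|x|^{2m}/M(\rho_j).$$
Indeed, we normalize $|x|^2$ in the radial case, and otherwise the coordinate with the largest norm in $L^2(\mu_j)$. Lemma 2(b), (c) and the moment bounds give
$$\|e\|_{\lambda_j}^2\le\frac{4D\theta_j\rho_{j-1}^{2m}}{M(\rho_j)}\le C\Big(\frac{\rho_j}{\rho_{j-1}}\Big)^{s-m}\le C\eta^{s-m},\qquad\|e\|_{\mu_{j+1}}^2\le48D\eta.$$
Also $\|1\|_{\lambda_j}^2\le3\theta_j\le2\eta^{2s}$. We choose $\eta$ so small that
$$\|e\|_{\lambda_j}\le\kappa,\qquad\|e\|_{\mu_{j+1}}\le\kappa,\qquad\|1\|_{\lambda_j}\le\kappa.\tag{6.6}$$
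Let $\bar e\in[-1,1]$ be the mean of $e$ under $\mu_j$, and let $v=\operatorname{vol}_{\mu_j}(1,e)$ be its standard deviation. Assume from now on that $\delta_{j-1},\delta_j\le\kappa$.

*Step 3: from $\lambda_j$ to $\tau_j$.* Take $g\in V_0$ with $\|1-g\|_{\pi_{j-1}}\le\kappa$. Then
$$\|g\|_{\lambda_j}\le2\sqrt{\theta_j},\qquad\operatorname{vol}_{\lambda_j}(g,e)\le2\kappa\sqrt{\theta_j}.$$
Since $\mu_j\le\pi_{j-1}$, we also have $\|1-g\|_{\mu_j}\le\kappa$. Using $\tau_j\ge\mu_j$ and (6.2), we get
$$\|g\|_{\tau_j}\ge\tfrac12,\qquad\operatorname{vol}_{\tau_j}(g,e)\ge\operatorname{vol}_{\mu_j}(g,e)\ge v-\kappa.$$
Lemma 3, applied to $(g)$ and to $(g,e)$, yields
$$\frac{\Delta(\tau_j)}{\Delta(\lambda_j)}\ge\frac{\max(\kappa,v-\kappa)}{4\kappa\sqrt{\theta_j}}\ge\frac{v+\kappa}{12\kappa\sqrt{\theta_j}}.\tag{6.7}$$

*Step 4: from $\tau_j$ to $\pi_j$.* Take $g'\in V_0$ with $\|1-g'\|_{\pi_j}\le\kappa$. By (6.6), $\|e\|_{\pi_j}\le2$ and $\|e-\bar e\|_{\tau_j}\le v+2\kappa$. So (6.2) gives
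$$\operatorname{vol}_{\tau_j}(g',e)\le\sqrt2\,(v+2\kappa)+2\kappa\le5(v+\kappa).$$
For every real $z$, the components $\mu_j$ and $\mu_{j+1}$ of $\pi_j$ give
$$\|e-z\|_{\pi_j}\ge\max(1-|z|,\,|z|-\kappa)\ge(1-\kappa)/2.$$
Therefore $\operatorname{vol}_{\pi_j}(g',e)\ge(1-\kappa)/2-2\kappa\ge1/4$. By Lemma 3,
$$\frac{\Delta(\pi_j)}{\Delta(\tau_j)}\ge\frac1{20(v+\kappa)}.\tag{6.8}$$

When we multiply (6.7) and (6.8), the unknown $v$ cancels. As $\Delta(\lambda_j)=\theta_j^{N/2}\Delta(\pi_{j-1})$, we obtain
$$\frac{\Delta(\pi_j)}{\Delta(\pi_{j-1})}\ge\frac{\theta_j^{(N-1)/2}}{240\kappa}=2^{(N+1)/2}\Big(\frac{\rho_j}{\rho_{j-1}}\Big)^{(N-1)s}.$$
This proves (6.5). ∎

*Proof of Proposition 3.* Let $h$ be small and $\varepsilon=h^s\sqrt{F(h)}$. We define shells $S_0,\dots,S_k$ as follows.

- Under the first condition, put $a_0=h$, choose $a_i'$ with $F(a_i')=F(a_i)/2$, and put $a_{i+1}=a_i'/2$. Let $S_i=\{a_i'<|x|\le a_i\}$.
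- Under the second condition, let $S_i=\{4^ih<|x|\le2\cdot4^ih\}$.

In both cases $S_i\subset\{|x|\le Ch\}$ and $\mu(S_i)\ge cF(h)$. Points of different shells have norms differing by a factor of at least $2$.

Let $P\in V$ be $\varepsilon$-admissible. Each $S_i$ contains a point $x_i$ with $|P^\flat(x_i)|\le\varepsilon/\sqrt{\mu(S_i)}$, and hence with $|P(x_i)|\le Ch^s$. Let $u_i$ be the value of $u$ at $x_i$. Lagrange's formula reads
$$P(0)=\sum_{i=0}^kP(x_i)\prod_{l\ne i}\frac{u_l}{u_l-u_i}.$$
Each factor of the products has modulus at most $2$. Hence $P(0)\le Ch^s$. ∎

*Proof of Proposition 4.* Any $P\in V$ with $P(0)\ne0$ can be written $P(0)\prod_i(1-u/w_i)$, with at most $k$ factors and with complex $w_i$. Call $\zeta_i=|w_i|^{1/m}$ the *root radii*. Then
$$\big|1-|x|/\zeta_i\big|\le|1-u/w_i|\le1+(|x|/\zeta_i)^m.\tag{6.9}$$

Fix $\lambda\ge1$ and put $K=4k\lambda$. We work along a sequence $\varepsilon=h^s\sqrt{F(h)}\to0$ for which $A:=W(\varepsilon)/h^s\to\infty$. All statements below hold far enough along this sequence.

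*Step 1: a wide shell with little mass.* Let $P\in V$ attain $W(\varepsilon)$. Each interval $(\zeta_i/2,2\zeta_i)$ meets at most two of the $2k+1$ intervals $(K^lh,K^{l+1}h]$, $0\le l\le2k$. So one of the latter, say $(t,Kt]$, meets none of them.

For $t<|x|\le Kt$, (6.9) gives $|P(x)|\ge2^{-k}Ah^s$, and therefore $|P^\flat(x)|\ge h^s$. Since $I(P)^2\le h^{2s}F(h)$, this shell has mass at most $F(h)$. Thus
$$F(Kt)\le2F(t),\qquad h\le t\le K^{2k}h,\qquad Kt\le1/2.\tag{6.10}$$

*Step 2: a second noise level.* The continuous function $z\mapsto z/W(z)$ equals $\sqrt{F(h)}/A$ at $\varepsilon$, and is at least $1$ at $1$. Hence there is $\varepsilon'\ge\varepsilon$ with
$$\varepsilon'=\tfrac14W(\varepsilon')\sqrt{F(t)}.$$
In particular $\varepsilon'\to0$. Let $Q\in V$ attain $W(\varepsilon')$, and put $a=Q(0)$. As $a\ge Ah^s$, we have $(Kt)^s\le a/8$.

Suppose that $Q$ has no root radius below $2kt$. Then (6.9) gives $|Q|\ge a/2$ on $\{|x|\le t\}$. It follows that $I(Q)\ge\frac38a\sqrt{F(t)}>\varepsilon'$, which is false. So the smallest root radius $\zeta=|w|^{1/m}$ of $Q$ satisfies $2\lambda\zeta\le Kt$.

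*Step 3: removing a root.* Let $Q_1=\operatorname{Re}\big(Q/(1-u/w)\big)$. Then $Q_1\in V$ and $Q_1(0)=a$. By (6.9),

- $\lambda|Q_1|\le|Q|$ for $|x|\ge Kt$;
- $|Q_1|\le|Q|\le|Q^\flat|+a$ for $2\zeta\le|x|\le Kt$;
- $|Q_1|\le5^ka$ for $|x|\le2\zeta$.

Together with (6.10), these bounds give
$$I(\lambda Q_1)\le\lambda\big(I(Q)+5^ka\sqrt{2F(t)}\big)\le C_1\lambda\varepsilon'.$$
Moreover $|\lambda Q_1|\le1$ on $\{1/2\le|x|\le1\}$. By equivalence of norms on $\mathcal P_k$, we get $\|\lambda Q_1\|_\infty\le C_1$. The constant $C_1$ can be chosen to depend only on $k$ and $D$.

So $\lambda Q_1/C_1$ is $\lambda\varepsilon'$-admissible, and $W(\lambda\varepsilon')\ge\lambda W(\varepsilon')/C_1$. ∎

### 6.3. Lemmas for the upper bounds

The first lemma is standard.

**Lemma 1.** *For $f\in\Sigma$ there is $P\in\mathcal P_k$ with $\|P\|_\infty\le C$ and $|f(x)-P(x)|\le C|x|^s$ on $\mathbb B$, where $C=C(s,D)$.*

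*Proof.* For $i\ge0$, choose $P_i\in\mathcal P_k$ within $2\cdot2^{-is}$ of $f$ on $\{|x|\le2^{-i}\}$. By scaling and equivalence of norms, the coefficients of degree $l$ of $P_{i+1}-P_i$ are $O(2^{-i(s-l)})$. Since $l\le k<s$, the $P_i$ converge to some $P\in\mathcal P_k$, and $P-P_i=O(2^{-is})$ on $\{|x|\le2^{-i}\}$. Both bounds follow. ∎

**Lemma 2.** *Let $s>m$ and $M(t)=F(t)^{-1}\int_{|x|\le t}|x|^{2m}d\mu$. If $h\le1$ is a power of $2$, there is a power of $2$, $\rho\le h$, such that*

(a) $F(\rho)\ge F(h)/4$;

(b) *$M(\rho)\ge c\,\rho^{2m}(\rho/h)^{s-m}$, with $c=c(s,m)$;*

(c) *$M(t)\le48\,(t/\rho)\,M(\rho)$ whenever $t\le\rho$ is a power of $2$.*

*Proof.* For $l\ge0$ put $T_l=F(2^{-l}h)/F(h)$ and $p_l=T_l-T_{l+1}$, so that $\sum p_l=1$. Let $\gamma=s-m$ and $c_0=(1-2^{-\gamma})/2$. As $\sum c_02^{-\gamma l}=1/2$, there is a first index $i_0$ with $p_{i_0}\ge c_02^{-\gamma i_0}$, and $T_{i_0}\ge1/2$.

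Let $i$ maximize $2^{-l}p_l$ over $l\ge i_0$, and put $\rho=2^{-i}h$. Then
$$p_l\le2^{l-i}p_i\quad(l\ge i_0),\qquad p_i\ge c_02^{-\gamma i}.$$
The first inequality gives $T_{i_0}\le T_i+p_i\le2T_i$, which proves (a). The second proves (b), because
$$M(\rho)\ge4^{-m}\rho^{2m}p_i/T_i.$$

For (c), let $t=2^{-l}h$ with $l\ge i$, and put $z=2^{l-i}p_i$. We have $\sum_{l'\ge l}4^{-m(l'-l)}p_{l'}\le2z$ and $T_i\le T_l+z$. Hence
$$M(t)\le t^{2m}\min\Big(1,\frac{2z}{T_l}\Big)\le\frac{3t^{2m}z}{T_l+z}\le\frac{3t^{2m}z}{T_i}\le3\cdot4^m\Big(\frac t\rho\Big)^{2m-1}M(\rho).$$
Since $m\in\{1,2\}$, this gives (c). ∎

**Lemma 3.** *Let $\lambda\le\lambda'$ be nonzero finite measures on $\mathbb B$ with densities. For $g_1,\dots,g_l\in V_0$,*
$$\Delta(\lambda')\operatorname{vol}_\lambda(g_1,\dots,g_l)\ge\Delta(\lambda)\operatorname{vol}_{\lambda'}(g_1,\dots,g_l).$$

*Proof.* Both sides vanish if the $g_i$ are linearly dependent. Otherwise, complete them to a basis $g_1,\dots,g_N$ of $V_0$. The ratio $\Delta(\lambda')/\Delta(\lambda)$ is the same in every basis. By Gram–Schmidt,
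$$\operatorname{vol}_\lambda(g_1,\dots,g_N)=\operatorname{vol}_\lambda(g_1,\dots,g_l)\prod_{i>l}\operatorname{dist}_{L^2(\lambda)}\big(g_i,\operatorname{span}(g_1,\dots,g_{i-1})\big).$$
Each distance is nondecreasing in the measure. ∎

### 6.4. Proof of the lower bound

We prove Theorem 1(i). The design consists of thin clusters at the distances $t_j=\exp(-q^j)$, where $q>1$ will be close to $1$. We first define sets $Z_j$ and polynomials $P_j$.

*Case A: $D\ge2$, no symmetry.* Put $L=D$. Let $(e_j)$ run periodically through the coordinate vectors, and set
$$Z_j=\{t_je_j\},\qquad P_j(x)=1-\sum_{i=j-D+1}^j\frac{\langle x,e_i\rangle}{t_i},\qquad K_j=\frac{t_{j-D}}{t_j}.$$

*Case B: $D=1$ without symmetry, or radial designs.* Put $L=3$. Let $Z_j$ be the point $t_j$ in the first situation, and the sphere of radius $t_j$ in the second. Set
$$P_j=\prod_{i=j-2}^j\Big(1-\frac u{t_i^m}\Big),\qquad K_j=\prod_{i=j-2}^j\Big(\frac{t_{j-3}}{t_i}\Big)^m.$$

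In both cases:

- $P_j(0)=1$, and $P_j$ vanishes on $Z_i$ for $j-L<i\le j$;
- $|P_j|\le C$ on $\{|x|\le t_j\}$, and $|P_j|+|\nabla P_j|\le Ct_j^{-6}$ on $\mathbb B$;
- the polynomials $x\mapsto P_j(t_{j-L}x)/K_j$ have uniformly bounded coefficients.

Let $E_j=t_{j-L}^s/K_j$. Then $E_j=t_{j-1}^{\Psi(q)}$, where
$$\Psi(q)=\begin{cases}q+(s-1)q^{1-D}&\text{in Case A},\\ m(q+1+q^{-1})+(s-3m)q^{-2}&\text{in Case B}.\end{cases}$$
We have $\Psi(1)=s$. The derivative $\Psi'(1)$ equals $1-(s-1)(D-1)$ in Case A and $-2(s-3m)$ in Case B. It is negative exactly when $s>s_*$. Put $d=16(D+b)+2$, and fix $q>1$ such that
$$\Psi(q)<s,\qquad q^L\le2,\qquad d(q-q^{-L})\le4.\tag{6.11}$$

*The design.* Let $g_j$ be a smooth probability density supported within distance $t_j^{16}$ of $Z_j$, and radial in the radial case. By rescaling a fixed bump, we may assume that its derivatives up to order $b$ are $O(t_j^{-16(D+b)})$. Take $j_0$ so large that the supports, for $j\ge j_0$, are disjoint and lie in $\mathbb B$. Let $\mu$ have density proportional to
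$$e^{-1/|x|}+\sum_{j\ge j_0}t_j^d\,g_j(x),\qquad x\in\mathbb B.$$
This function is smooth and positive off $0$, and its derivatives up to order $b$ are $O(|x|^2)$. It is therefore of class $C^b$.

*The hypotheses.* Let $\chi$ be smooth and supported in $\{|x|\le1/2\}$, with $\chi(0)=1$. Put
$$f_j(x)=c_1E_jP_j(x)\chi(x/t_{j-L}).$$
Then $f_j(x)=c_1t_{j-L}^s\Phi_j(x/t_{j-L})$, where the $\Phi_j$ have uniformly bounded derivatives up to order $k+1$. So the Hölder norms of order $s$ of the $f_j$ are at most $Cc_1$. For $c_1$ small, all $f_j$ lie in the prescribed Hölder ball and, by Taylor's formula, in $\Sigma$.

For large $j$, we bound the contributions to $E_j^{-2}\|f_j\|_\mu^2$.

- The clusters $i\le j-L$ do not meet the support of $f_j$.
- For $j-L<i\le j$, we have $t_i\le t_j^{q^{-L}}\le t_j^{1/2}$. On such a cluster $|P_j|\le Ct_j^{-6}t_i^{16}\le Ct_j^2$. By (6.11), its contribution is at most $Ct_j^{4+dq^{-L}}\le Ct_j^{dq}$.
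- The clusters $i>j$ lie in $\{|x|\le t_j\}$. Together they contribute at most $Ct_{j+1}^d=Ct_j^{dq}$.
- The term $e^{-1/|x|}$ contributes at most $Ct_j^{-12}\exp(-t_j^{-1/2})$, which is negligible.

Hence $\|f_j\|_\mu\le CE_jt_j^{dq/2}$, while $f_j(0)=c_1E_j$.

*Conclusion.* For large $n$, choose $j$ with $2t_j\le h_n<2t_{j-1}$. Then $F(h_n)\ge ct_j^d$, and (1.1) gives
$$\varepsilon_n\ge c\,r_nt_j^{d/2},\qquad r_n\le2^st_{j-1}^s,\qquad n\le Ct_j^{-2s-d}.$$
Apply (6.1) to the function $\min(1,\varepsilon_n/\|f_j\|_\mu)f_j$. We obtain
$$\frac{\mathcal R_n}{r_n}\ge c\min\Big(t_{j-1}^{\Psi(q)-s},\ t_j^{-d(q-1)/2}\Big)=c\,t_j^{-a'}\ge c\,n^{a'/(2s+d)},$$
where $a'=\min\big((s-\Psi(q))/q,\ d(q-1)/2\big)>0$. Any $0<a<a'/(2s+d)$ has the required property. ∎

### 6.5. The two counterexamples

In this section $t_j=\exp(-j!)$.

*Proof of Theorem 3(i).* Let $G(x)=1/\log(1/x)$, so that $G(t_j)=1/j!$. Let $U_j$ be the uniform law on $[t_j,t_j+t_j^2]$. Take the symmetric design for which the law of $|X|$ is proportional to
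$$\sum_{j\ge2}\Big[G(t_{j-1})\,U_j(dx)+(t_j/x)^4\,G'(x)\,\mathbf 1_{t_j<x<t_{j-1}}\,dx\Big].$$
Then
$$F(t_j)\le CG(t_j),\qquad F(2t_j)\ge c\,j\,G(t_j).\tag{6.12}$$
So $F(2h)/F(h)$ is unbounded, and $F$ is not of the order of a regularly varying function.

For $0<a\le1$, put
$$J(a)=a^{-2}\min\{I(P)^2:\ P\in V,\ \|P\|_\infty\le1,\ P(0)=a\}.$$
This function is nondecreasing by convexity of $I$, and $W(\varepsilon)=\max\{a:a^2J(a)\le\varepsilon^2\}$. For $t_j^s\le a\le t_{j-1}^s$, define
$$H=H(a)=\min\big(t_{j-1},\ (a/t_j^2)^{1/(s-2)}\big)\in[t_j,t_{j-1}].$$
The function $\log H$ is Lipschitz in $\log a$ and tends to $-\infty$ as $a\to0$. Hence $G(H(a))$ is slowly varying. We claim that
$$J(a)\asymp G(H(a))\qquad\text{as }a\to0.\tag{6.13}$$

*Upper bound in (6.13).* If $H=t_{j-1}$, take the constant polynomial $P=a$. Then $P^\flat$ vanishes for $|x|\ge t_{j-1}$, so $J(a)\le F(t_{j-1})\le CG(H)$.

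Otherwise, take $P=a(1-x^2/t_j^2)$. Since $a/t_j^2=H^{s-2}$, we have $\|P\|_\infty\le1$, and $P^\flat$ vanishes for $|x|\ge H$. The contributions to $a^{-2}I(P)^2$ are at most $F(t_j)$ from $\{|x|\le t_j\}$, at most $Ct_j^2$ from $U_j$, and at most $C\int_{t_j}^HG'$ from the rest. Each is $O(G(H))$.

*Lower bound in (6.13).* Let $B$ be a large constant, and let $P\in V$ satisfy $P(0)=Ba$.

If $|P|\ge Ba/2$ on $[0,2t_j]$, then $|P^\flat|\ge a$ on the support of $U_j$. In this case $I(P)^2\ge ca^2G(t_{j-1})$.

Otherwise, $P$ varies by at least $Ba/2$ on $[0,2t_j]$. Markov's inequality for polynomials, in the variable $x^2$, then gives
$$\sup_{[0,2y]}|P|\ge cBa\,(y/t_j)^2\qquad\text{for }y\ge t_j.$$
By equivalence of norms, the quadratic mean of $P$ on $[y,2y]$ satisfies a bound of the same form, with $c$ independent of $B$. For $y\le H$ we have $(2y)^s\le2^sa(y/t_j)^2$. So, for $B$ large, the quadratic mean of $P^\flat$ on $[y,2y]$ is at least $a(y/t_j)^2$. If $2y\le H$, this interval contributes at least $ca^2(G(2y)-G(y))$ to $I(P)^2$. We sum these contributions over $y=2^it_j$.

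In both cases,
$$J(Ba)\ge c\big(G(H(a)/2)-G(t_j)\big)\qquad\text{for }t_j^s\le a\le t_{j-1}^s.$$
The same inequality with $j+1$ in place of $j$, at the point $t_j^s$, shows that $J(Ba)\ge J(Bt_j^s)\ge cG(t_j)$ for large $j$. Combining the two bounds gives $J(Ba)\ge cG(H(a)/2)$. By slow variation, (6.13) follows.

By (6.13) and inversion, $W$ is of the order of a regularly varying function of index $1$. This gives the stated form of $\mathcal R_n$.

Finally, take $h=2t_j$ and $\varepsilon=h^s\sqrt{F(h)}$. Fix $A\ge1$ and put $a=Ah^s$. For large $j$, (6.12) and (6.13) give
$$a^2J(a)\le CA^2h^{2s}G(t_j)\le\varepsilon^2.$$
So $W(\varepsilon)\ge A\,r(\varepsilon)$. As $A$ is arbitrary, $\limsup\mathcal R_n/r_n=\infty$. ∎

*Proof of Theorem 3(ii).* The assumed rate means that $W(\varepsilon)\asymp\varepsilon^{2s/(2s+d)}$. Taking $\varepsilon=h^s\sqrt{F(h)}$ in (3.1) gives $F(h)\gtrsim h^d$.

Admissible polynomials are uniformly Lipschitz on $\mathbb B$, so $W(\varepsilon)\le Ch+\varepsilon/\sqrt{F(h)}$ for every $h\le1$. Taking $\varepsilon=h\sqrt{F(h)}$ gives $F(h)\lesssim h^{d/s}$.

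*The design.* Write $x=(x_1,y)$ with $y\in\mathbb R^{D-1}$. Let $\nu$ be the law under which $x_1$ has density proportional to $x_1^{d-1}$ on $(0,1/2)$ and, given $x_1$, $y$ is uniform on $\{|y|\le x_1^s\}$. Let $\nu_j$ be uniform on the ball with centre $(0,t_j,0,\dots,0)$ and radius $(t_j/2)^s$. Put $v_j=t_j(t_{j-1}/4)^s$, and let $\mu$ be proportional to
$$\nu+\sum_{j\ge2}v_j^{d/s}\nu_j.$$
Then $F(2t_j)\ge cv_j^{d/s}=t_j^{d/s+o(1)}$. It remains to show that $W(\varepsilon)\asymp\varepsilon^{2s/(2s+d)}$.

*Upper bound.* Let $P$ be $\varepsilon$-admissible. By the Lipschitz bound, $|P(x_1,0)|\le|P^\flat(x)|+Cx_1^s$ on the support of $\nu$. Scaling and equivalence of norms give, for $h\le1/2$,
$$|P(0)|\le C\Big(h^{-d}\int_0^hP(z,0)^2z^{d-1}\,dz\Big)^{1/2}\le C\big(\varepsilon h^{-d/2}+h^s\big).$$
We conclude by taking $h=\varepsilon^{2/(2s+d)}$.

*Lower bound.* For $v_{j+1}\le v\le v_j$, let $P(x)=v(1-x_2/t_j)$. Its slope is at most $1/2$, and $\|P\|_\infty\le2v/t_j\le(t_{j-1}/2)^s$. Therefore:

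- $P^\flat$ vanishes on the support of $\nu_i$ for $i<j$, where $|x|\ge t_{j-1}/2$;
- $P^\flat$ vanishes on the support of $\nu_j$, where $|P|\le(t_j/2)^s\le|x|^s$;
- $|P|\le2v$ on the supports of the $\nu_i$ with $i>j$, whose total weight is $O(v_{j+1}^{d/s})=O(v^{d/s})$;
- $|P^\flat(x)|\le(v-x_1^s/2)_+$ on the support of $\nu$.

Hence $I(P)^2\le Cv^{2+d/s}$ for all small $v$. This gives $W(\varepsilon)\gtrsim\varepsilon^{2s/(2s+d)}$. ∎

## Appendix A. Facts on Regular Variation

A positive measurable function $g$ varies regularly at $0$ with index $\alpha$ when $g(yh)/g(h)\to y^\alpha$ as $h\to0$, for each $y>0$. It is slowly varying when $\alpha=0$. We use two facts from Bingham *et al.* (1989, Section 1.5).

- If $g$ has index $-1$ and is integrable near $0$, then $h\mapsto\int_0^hg$ is slowly varying.
- If $g$ has index $\alpha>0$, it has an asymptotic inverse, which varies regularly with index $1/\alpha$.

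The second fact gives the inversion rule. A nondecreasing function is of the order of a regularly varying function of index $\alpha>0$ if and only if its generalized inverse is of the order of one of index $1/\alpha$. The same is true with pure powers.

## References

1. K. Bertin and N. Klutchnikoff (2026), *A minimax theory for pointwise density estimation on geometrically complex domains*, arXiv:2611.38359.
2. N. H. Bingham, C. M. Goldie, and J. L. Teugels (1989), *Regular Variation*, Cambridge University Press.
3. D. L. Donoho and R. C. Liu (1991), *Geometrizing rates of convergence, III*, Ann. Statist., **19**, 668–701.
4. S. Gaïffas (2005), *Convergence rates for pointwise curve estimation with a degenerate design*, Math. Methods Statist., **14**, no. 1; arXiv:math/0410354.
5. S. Gaïffas (2007), *On pointwise adaptive curve estimation based on inhomogeneous data*, ESAIM Probab. Stat., **11**, 344–364.
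6. E. Guerre (2000), *Design adaptive nearest neighbor regression estimation*, J. Multivariate Anal., **75**, 219–244.
7. P. Hall, J. S. Marron, M. H. Neumann, and D. M. Titterington (1997), *Curve estimation when the design density is low*, Ann. Statist., **25**, 756–770.
8. T. L. Lai and C. Z. Wei (1982), *Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems*, Ann. Statist., **10**, 154–166.
9. I. L. Legostaeva and A. N. Shiryaev (1971), *Minimax weights in a trend detection problem of a random process*, Theory Probab. Appl., **16**, 344–349.
10. A. S. Nemirovski and D. B. Yudin (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley.
11. J. Sacks and D. Ylvisaker (1978), *Linear estimation for approximately linear models*, Ann. Statist., **6**, 1122–1137.
12. J. Schmidt-Hieber and P. Zamolodtchikov (2024), *Local convergence rates of the nonparametric least squares estimator with applications to transfer learning*, Bernoulli, **30**; arXiv:2204.05003.
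13. C. J. Stone (1980), *Optimal rates of convergence for nonparametric estimators*, Ann. Statist., **8**, 1348–1360.
14. A. B. Tsybakov (2009), *Introduction to Nonparametric Estimation*, Springer.
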